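\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem*{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\Sine}{\mathrm{Sine}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Span}{\operatorname{span}}

\title{Decoupling of distant Fermi seas\\ in the Calogero--Sutherland gas on a ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free fermions that occupy distant blocks of levels have the local statistics of a superposition of independent sine processes. We prove that this decoupling survives a long-range interaction. We consider the Calogero--Sutherland gas of $N$ particles on a ring, at any coupling $\beta>0$, in any eigenstate whose quantum numbers split into blocks separated by gaps of at least $g$. If $g/N\to\infty$, the local statistics of the positions are asymptotically those of independent gases, one for each block. The error bound is explicit, and does not depend on the number of blocks or on the quantum numbers inside them. When each block is a filled Fermi sea and the relative sizes of the blocks converge, the limit is a union of independent $\Sine_\beta$ processes and a Poisson process. The proof uses no formula for correlation functions. It combines unitarity with an exact identity for nonsymmetric Jack polynomials.
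\end{abstract}

\section{Introduction}

The superposition of a family of point processes is obtained by sampling them independently and pooling the points. In terms of the generating functional
\begin{equation}
G(v)=\E\prod_j\bigl(1-v(x_j)\bigr),
\end{equation}
it is described by the product rule $G=G_1G_2\cdots G_B$. A superposition of $m$ copies of one determinantal process is an $\alpha$-determinantal process with $\alpha=-1/m$~\cite{ST}.

Cunden, Majumdar and O'Connell~\cite{CMO} found such products in a single quantum state of identical particles. They put free fermions in blocks of consecutive levels of the harmonic oscillator, took the bulk limit, and then moved the blocks apart. The result is a superposition of sine processes. They noted that the same happens for the Fermi shell models on the circle~\cite{TSZ}. Their proof expands a determinant in cycles and averages the oscillating factors. Their explanation, however, makes no use of determinants: Fermi shells with very different momenta should stop interfering, like distant slits in an optical experiment.

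This raises the question of whether the decoupling holds for interacting particles. Particles from different shells now scatter off each other, and in the thermodynamic limit each particle has infinitely many partners. There is no correlation kernel to compute with.

We answer this question for the Calogero--Sutherland gas on a ring, a system of $N$ particles with an inverse-square pair potential whose strength is set by a parameter $\beta>0$. The value $\beta=2$ gives free fermions. Eigenstates are labelled by integers $\lambda_1\geq\dots\geq\lambda_N$, and we write $G_\lambda$ for the generating functional of the positions. Cut $\lambda$ into consecutive blocks $\lambda^1,\dots,\lambda^B$, in such a way that $\lambda$ drops by at least $g>0$ at each cut. Each block labels an eigenstate of a smaller gas on the same ring. Our main result is the inequality
\begin{equation}
\Bigl|G_\lambda(v)-\prod_{b=1}^BG_{\lambda^b}(v)\Bigr|\leq 100\,(1+\beta)\,N\|v\|_1\,\frac{K+N}{g},
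\label{eq:main}
\end{equation}
valid for all trigonometric polynomials $0\leq v\leq1/2$ of degree at most $K$. To probe the scale of the mean spacing one takes $K$ of order $N$ and $N\|v\|_1$ of order one. The right-hand side is then $O(N/g)$. Nothing is assumed about the number of blocks, their sizes, or the quantum numbers inside them.

It follows that the blocks become locally independent whenever $g/N\to\infty$, however slowly. If in addition each block is a filled Fermi sea and the relative sizes of the blocks converge, the local limit is a superposition of $\Sine_\beta$ processes, one for each macroscopic sea, and of a Poisson process made by the small seas. For $\beta=2$ and $m$ equal seas, this is the $\alpha$-determinantal process of~\cite{CMO}. The complete statement is the Theorem of Section~\ref{sec:sum}.

Section~\ref{sec:CS} describes the model, earlier work, and the facts on Jack polynomials that we need. In Section~\ref{sec:two} we prove a factorisation for states in which the particles have been sorted into two groups by their quantum numbers. In Section~\ref{sec:blocks} we pass to many groups, show that sorting the particles hardly changes the local statistics, and take the scaling limit. Section~\ref{sec:sum} collects the results and discusses their scope.

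\paragraph{Some notation.} Positions are angles $x_j\in\R/2\pi\Z$, and $z_j=e^{ix_j}$. We set $\theta=\beta/2$ and $\|v\|_1=(2\pi)^{-1}\int|v(x)|\,\de x$. For $\eta\in\Z^N$, we denote by $\eta^+$ the nonincreasing rearrangement of $\eta$. The operator $s_{ij}$ exchanges $z_i$ and $z_j$, and $s_i=s_{i,i+1}$. A function is identified with the operator of multiplication by it. Inner products are antilinear in the first argument.

\section{The Calogero--Sutherland gas and Jack polynomials}
\label{sec:CS}

The model was solved by Sutherland~\cite{Su}; see~\cite[Chapters 11 and 12]{Fo} for a full account. Its ground state is well understood. The positions form the circular $\beta$-ensemble, whose local limit is the $\Sine_\beta$ process~\cite{KS,VV,Na}. Recent results on this process include~\cite{DM,AS,CL}. At rational couplings, dynamical ground-state correlations were computed in~\cite{Ha,LPS}. Much less is known about the positions in an eigenstate whose energy is macroscopically above that of the ground state. States with a split Fermi sea have been studied in other integrable models, by numerical methods and Luttinger liquid theory~\cite{FEC,VEC}. Asymptotics for widely separated quantum numbers are known for related orthogonal polynomials in a fixed number of variables~\cite{Ru,vD}. The large-$N$ theory of~\cite{OO} concerns Jack polynomials with all but finitely many variables equal to one. We know of no earlier local limit theorem for macroscopically split Fermi seas of this model with $\beta\neq2$.

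The Hamiltonian is
\begin{equation}
-\sum_{j=1}^N\frac{\partial^2}{\partial x_j^2}+\sum_{i<j}\frac{\theta(\theta-1)}{2\sin^2\frac{x_i-x_j}{2}}.
\label{eq:H}
\end{equation}
Let $\delta_N=\prod_{i<j}|z_i-z_j|^\beta$ and $\HH_N=L^2(\delta_N\,\de x)$. The eigenfunctions are $\Psi_\lambda\,\delta_N^{1/2}$, where $\lambda\in\Z^N$ is nonincreasing and $\Psi_\lambda$ is the symmetric Jack Laurent polynomial with parameter $1/\theta$, normalised in $\HH_N$. The numbers
\begin{equation}
k_j=\lambda_j-\theta(j-1),\qquad j=1,\dots,N,
\end{equation}
are the \emph{rapidities}. They are at least $\theta$ apart, and the energy is $\sum_j(k_j+\theta(N-1)/2)^2$. The positions have the joint density $|\Psi_\lambda|^2\delta_N$. If $\lambda$ is constant, the rapidities are as close as they can be, and we speak of a \emph{filled Fermi sea}. In this case $|\Psi_\lambda|$ is constant, and the positions form the circular $\beta$-ensemble.

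We shall also use functions that are not symmetric. The Cherednik operators
\begin{equation}
\xi_i=z_i\frac{\partial}{\partial z_i}+\theta\sum_{j<i}\frac{z_i}{z_i-z_j}(1-s_{ij})+\theta\sum_{j>i}\frac{z_j}{z_i-z_j}(1-s_{ij})-\theta(i-1)
\label{eq:xi}
\end{equation}
act on Laurent polynomials. They commute, they are symmetric in $\HH_N$, and
\begin{equation}
\xi_is_i-s_i\xi_{i+1}=\theta,\qquad [\xi_j,s_i]=0\quad(j\neq i,i+1).
\label{eq:hecke}
\end{equation}
Their joint eigenfunctions are the nonsymmetric Jack polynomials~\cite{Op,KnS}. Dividing the monic ones by their norms gives an orthonormal basis $(e_\eta)_{\eta\in\Z^N}$ of $\HH_N$, with $e_\eta$ homogeneous of degree $\sum_i\eta_i$. We use the following facts, taken from equations (1.2)--(1.5) and Lemmas 2.1, 2.2, 2.5 and 2.6 of~\cite{BF} and written in this normalisation. First,
\begin{equation}
\xi_ie_\eta=k_i(\eta)e_\eta,\qquad k_i(\eta)=\eta_i-\theta\,\#\{j<i:\eta_j\geq\eta_i\}-\theta\,\#\{j>i:\eta_j>\eta_i\}.
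\label{eq:spec}
\end{equation}
Second, with $\Phi_N=z_Ns_{N-1}\cdots s_1$,
\begin{align}
s_ie_\eta&=\gamma\,e_\eta+\sqrt{1-\gamma^2}\,e_{s_i\eta},\qquad\gamma=\frac{\theta}{k_i(\eta)-k_{i+1}(\eta)},\label{eq:s}\\
\Phi_Ne_\eta&=e_{\Phi\eta},\qquad\Phi\eta=(\eta_2,\dots,\eta_N,\eta_1+1).\label{eq:Phi}
\end{align}
Here $\gamma=1$ if $\eta_i=\eta_{i+1}$, and $|\gamma|<1$ otherwise. Third,
\begin{gather}
e_\eta(z_N^{-1},\dots,z_1^{-1})=e_{(-\eta_N,\dots,-\eta_1)}(z_1,\dots,z_N),\label{eq:flip}\\
\Span\{e_\eta:\min\eta\geq t\}=(z_1\cdots z_N)^t\,\C[z_1,\dots,z_N]\qquad(t\in\Z).\label{eq:span}
\end{gather}

We record three consequences.
\begin{itemize}
\item[(a)] The vector $k(\eta)$ is a rearrangement of the rapidities of $\eta^+$. We have $k(\Phi\eta)=(k_2(\eta),\dots,k_N(\eta),k_1(\eta)+1)$, and $k(s_i\eta)=s_ik(\eta)$ if $\eta_i\neq\eta_{i+1}$. Hence a function of $\xi_1,\dots,\xi_N$ that is symmetric in $\xi_i,\xi_{i+1}$ commutes with $s_i$.
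\item[(b)] The finite-dimensional space $V_\lambda=\Span\{e_\eta:\eta^+=\lambda\}$ is invariant under the $\xi_i$ and the $s_i$. It contains $\Psi_\lambda$, and by~\eqref{eq:s} its only symmetric elements are the multiples of $\Psi_\lambda$. If $\varphi\in V_\lambda$ is a unit vector, the density $|\varphi|^2\delta_N$ is invariant under a common rotation of the points. Under this density each $x_j$ is therefore uniform.
\item[(c)] Since $z_N=\Phi_Ns_1\cdots s_{N-1}$, every polynomial $f\in\C[z_1,\dots,z_N]$ lies in the algebra generated by $\Phi_N$ and the $s_i$. So $\ip{e_\zeta}{fe_\eta}\neq0$ implies $\zeta^+\geq\eta^+$ entry by entry. By taking adjoints, $\ip{e_\zeta}{\overline fe_\eta}\neq0$ implies $\zeta^+\leq\eta^+$.
\end{itemize}

Finally, define a bilinear associative product by concatenating indices:
\begin{equation}
e_\mu*e_\nu=e_{(\mu,\nu)},\qquad\mu\in\Z^n,\ \nu\in\Z^{N-n}.
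\end{equation}
It gives a unitary map from $\HH_n\otimes\HH_{N-n}$ onto $\HH_N$. It is not the pointwise product of functions. By~\eqref{eq:spec},
\begin{equation}
k(\mu,\nu)=\bigl(k(\mu),\,k(\nu)-\theta n\bigr)\qquad\text{if }\min\mu>\max\nu.
\label{eq:concat}
\end{equation}
For such $\mu$ and $\nu$, formula~\eqref{eq:s} shows that each $s_i$ with $i\neq n$ acts on $e_\mu*e_\nu$ through the corresponding factor.

\section{Two blocks}
\label{sec:two}

Fix a trigonometric polynomial $0\leq v\leq1/2$ of degree at most $K$. For a unit vector $\varphi$ in any of the spaces $\HH_n$, put
\[
G(\varphi)=\Bigl\langle\varphi,\prod_{j=1}^n\bigl(1-v(x_j)\bigr)\varphi\Bigr\rangle\in[0,1],
\]
so that $G_\lambda(v)=G(\Psi_\lambda)$. In this section $\lambda=(\lambda',\lambda'')$, with $\lambda'\in\Z^n$ and $\lambda''\in\Z^{N-n}$. We set $t=\lambda_{n+1}$ and assume that
\begin{equation}
\lambda_n-t\geq g,\qquad g\geq2K,\qquad g\geq4\theta.
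\label{eq:ass}
\end{equation}
We fix unit vectors $\varphi'\in V_{\lambda'}$ and $\varphi''\in V_{\lambda''}$, and study the state $F=\varphi'*\varphi''\in V_\lambda$. In this state the first $n$ particles carry the upper rapidities, and the others carry the lower ones.

A polynomial in $z_1,\dots,z_n$, applied to $F$, may disturb the lower block. We first compute exactly the component in which it does not. We then apply this to polynomials that define an isometry. That component turns out to carry almost all of the norm, so the remaining components need not be computed.

\subsection{An exact formula}

For $\mu\in\Z^n$ with $\min\mu>t$, and for $l>n$, we have $k_i(\mu)-k_l\geq1+\theta$. We may therefore define
\begin{equation}
W(\mu)=\sum_{i=1}^nw\bigl(k_i(\mu)\bigr),\qquad
w(k)=\frac12\sum_{l=n+1}^N\sum_{j=1}^\infty\log\Bigl(1-\frac{\theta^2}{(k+j-k_l)^2}\Bigr).
\end{equation}
The number $W(\mu)$ depends only on $\mu^+$, and
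\begin{equation}
w(k+1)-w(k)=-\frac12\sum_{l=n+1}^N\log\Bigl(1-\frac{\theta^2}{(k+1-k_l)^2}\Bigr)\geq0.
\label{eq:dw}
\end{equation}

\begin{lem}\label{lem:exact}
Let $f$ be a polynomial in $z_1,\dots,z_n$, or the complex conjugate of one. Let all entries of $\mu,\tilde\mu\in\Z^n$ be larger than $t$, and let $\nu,\tilde\nu$ be rearrangements of $\lambda''$. Then
\begin{equation}
\ip{e_{\tilde\mu}*e_{\tilde\nu}}{f\,(e_\mu*e_\nu)}_{\HH_N}=\delta_{\nu\tilde\nu}\,e^{-|W(\tilde\mu)-W(\mu)|}\,\ip{e_{\tilde\mu}}{fe_\mu}_{\HH_n}.
\label{eq:exact}
\end{equation}
\end{lem}

This is a relative of the classical stability of Jack polynomials when variables are set to zero. We prove it directly from~\eqref{eq:s} and~\eqref{eq:Phi}.

\begin{proof}
By taking adjoints it is enough to treat a polynomial $f$. It lies in the algebra generated by $s_1,\dots,s_{n-1}$ and $\Phi_n=z_ns_{n-1}\cdots s_1$. On $\HH_N$ we have
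\begin{equation}
\Phi_n=s_ns_{n+1}\cdots s_{N-1}\Phi_N.
\label{eq:Phin}
\end{equation}
Thus $\Phi_ne_\eta$ is a combination of vectors $e_\zeta$, where $\zeta$ is a rearrangement of $\Phi\eta$ that begins with $\eta_2,\dots,\eta_n$.

Let $\Delta(\eta)=\sum_i(t+1-\eta_i)_+$. Call $\eta\in\Z^N$ \emph{disturbed} if $\Delta(\eta)<\Delta(\lambda)$, or if $\Delta(\eta)=\Delta(\lambda)$ and $\min_{i\leq n}\eta_i\leq t$. Let $\mathcal D$ be the span of the $e_\eta$ with $\eta$ disturbed. The vector $e_{\tilde\mu}*e_{\tilde\nu}$ is orthogonal to $\mathcal D$.

Clearly $s_1,\dots,s_{n-1}$ preserve $\mathcal D$. So does $\Phi_n$. Indeed, if $\eta_1\leq t$, then $\Delta$ drops by one. If $\eta_1>t$, then $\Delta$ is unchanged, and any entry at most $t$ among the first $n$ stays among the first $n$.

Now apply~\eqref{eq:Phin} to $e_{(\mu,\nu)}$. The operator $\Phi_N$ puts the entry $\mu_1+1$ in position $N$, with spectral value $k_1(\mu)+1$. Each of $s_{N-1},\dots,s_n$ in turn either keeps the index or swaps two entries. If $\mu_1+1$ does not reach position $n$, then that position holds an entry of $\nu$, and the index is disturbed. It reaches position $n$ only if it is swapped at every step. On the way it meets each of the spectral values $k_{n+1},\dots,k_N$ once. By~\eqref{eq:s} and~\eqref{eq:dw}, modulo $\mathcal D$,
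\[
\Phi_n(e_\mu*e_\nu)\equiv\prod_{l>n}\Bigl(1-\frac{\theta^2}{(k_1(\mu)+1-k_l)^2}\Bigr)^{1/2}e_{\Phi\mu}*e_\nu
=e^{W(\mu)-W(\Phi\mu)}\,e_{\Phi\mu}*e_\nu .
\]
So, modulo $\mathcal D$, the map $e_\mu\mapsto e^{-W(\mu)}e_\mu*e_\nu$ intertwines the actions of $\Phi_n$. It also intertwines those of $s_1,\dots,s_{n-1}$, by~\eqref{eq:concat}. Since $\mathcal D$ is invariant, it intertwines those of $f$:
\[
f\,(e_\mu*e_\nu)\equiv\sum_{\tilde\mu}e^{W(\mu)-W(\tilde\mu)}\ip{e_{\tilde\mu}}{fe_\mu}\,e_{\tilde\mu}*e_\nu .
\]
By (c) and~\eqref{eq:dw}, $W(\tilde\mu)\geq W(\mu)$ in every nonzero term. This gives~\eqref{eq:exact}.
\end{proof}

\subsection{A polynomial isometry}

By the Fej\'er--Riesz theorem there are polynomials $h_0(z)=\sum_ja_jz^j$ and $h_1(z)=\sum_jc_jz^j$, of degree at most $K$, such that
\[
|h_0(e^{ix})|^2=1-v(x),\qquad|h_1(e^{ix})|^2=v(x),
\]
and such that $h_0$ has no zeros in the closed unit disc. Then $\log|a_0|^2$ is the mean of $\log(1-v)$, which is at least $-2\|v\|_1$. Since $\sum_j(|a_j|^2+|c_j|^2)=1$,
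\begin{equation}
\kappa:=\sum_jj\bigl(|a_j|^2+|c_j|^2\bigr)\leq K\bigl(1-|a_0|^2\bigr)\leq2K\|v\|_1.
\label{eq:kappa}
\end{equation}
For $\omega\in\{0,1\}^n$ put $\Theta_\omega=\prod_{j\leq n}h_{\omega_j}(z_j)$. Then
\begin{equation}
\sum_\omega|\Theta_\omega|^2=1,\qquad|\Theta_0|^2=X':=\prod_{j\leq n}\bigl(1-v(x_j)\bigr).
\label{eq:iso}
\end{equation}
Thus $\psi\mapsto(\Theta_\omega\psi)_\omega$ and $\psi\mapsto(\overline\Theta_\omega\psi)_\omega$ are isometries, both on $\HH_n$ and on $\HH_N$.

Let $\mathcal P=\Span\{e_\mu:\min\mu\geq t+g/2\}\subset\HH_n$. On $\mathcal P$ define the diagonal operator $Q$ and the isometry $J$ by
\[
Qe_\mu=\bigl(W(\mu)-W(\lambda')\bigr)e_\mu,\qquad J\psi=\psi*\varphi''.
\]

\begin{lem}\label{lem:sat}
Let $(T_\omega)$ be either $(\Theta_\omega)$ or $(\overline\Theta_\omega)$. If $\psi$ and all the $T_\omega\psi$ belong to $\mathcal P$, then
\begin{equation}
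\sum_\omega\|T_\omega J\psi-JT_\omega\psi\|^2\leq4\ip{\psi}{|Q|\psi}+4\sum_\omega\ip{T_\omega\psi}{|Q|T_\omega\psi}.
\label{eq:sat}
\end{equation}
\end{lem}

\begin{proof}
Let $\tau$ be a standard Cauchy random variable, so that $\E e^{i\tau q}=e^{-|q|}$. Lemma~\ref{lem:exact} gives
\[
\ip{JT_\omega\psi}{T_\omega J\psi}=\E\,\ip{T_\omega\psi}{e^{i\tau Q}T_\omega e^{-i\tau Q}\psi}.
\]
(Here we extend $Q$ by zero to the remaining basis vectors of $\HH_n$. This does not affect the right-hand side.) By~\eqref{eq:iso}, the left-hand side of~\eqref{eq:sat} therefore equals
\[
2\|\psi\|^2-2\operatorname{Re}\sum_\omega\ip{JT_\omega\psi}{T_\omega J\psi}
=\E\sum_\omega\bigl\|e^{i\tau Q}T_\omega e^{-i\tau Q}\psi-T_\omega\psi\bigr\|^2 .
\]
The vector in the last norm is $e^{i\tau Q}T_\omega(e^{-i\tau Q}-1)\psi+(e^{i\tau Q}-1)T_\omega\psi$. Now use $\|x+y\|^2\leq2\|x\|^2+2\|y\|^2$, then~\eqref{eq:iso}, and finally $\E|e^{i\tau q}-1|^2=2(1-e^{-|q|})\leq2|q|$.
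\end{proof}

\paragraph{The size of $Q$.} We shall apply Lemma~\ref{lem:sat} to the vectors $\varphi'$, $\Theta_\omega\varphi'$ and $\overline\Theta_\omega\Theta_0\varphi'$. They lie in $\mathcal P$ by~\eqref{eq:span}, because $\lambda_n-K\geq t+g/2$.

Let $d_+$ and $d_-$ be the diagonal operators on $\HH_n$ whose eigenvalues on $e_\mu$ are $\sum_j(\mu^+_j-\lambda_j)_+$ and $\sum_j(\lambda_j-\mu^+_j)_+$. On $\mathcal P$, the spectral values exceed each $k_l$, $l>n$, by at least $g/2$. In this range~\eqref{eq:dw} is at most $\sigma:=4\theta^2(N-n)/g^2$, since $4\theta^2/g^2\leq1/4$. Hence
\begin{equation}
|Q|\leq\sigma\,(d_++d_-)\qquad\text{on }\mathcal P.
\label{eq:Q}
\end{equation}

By (c), on the vectors $\Theta_\omega\varphi'$ the operator $d_-$ vanishes, and $d_+$ is the increase in total degree. The total degree is measured by $\sum_jz_j\partial/\partial z_j$, and each $x_j$ is uniform under $|\varphi'|^2\delta_n$. So
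\begin{equation}
\sum_\omega\ip{\Theta_\omega\varphi'}{d_+\Theta_\omega\varphi'}
=\sum_{j=1}^n\int z_j\bigl(\overline{h_0}\,h_0'+\overline{h_1}\,h_1'\bigr)(z_j)\,|\varphi'|^2\delta_n\,\de x=n\kappa .
\label{eq:dplus}
\end{equation}
In the same way, $\sum_\omega\ip{\overline\Theta_\omega\varphi'}{d_-\overline\Theta_\omega\varphi'}=n\kappa$.

Next, by (c), each $\overline\Theta_\omega$ preserves the spectral subspace $\{d_+\leq M\}$, for every $M$. Together with~\eqref{eq:iso}, this gives
\[
\sum_\omega\bigl\|1_{d_+>M}\,\overline\Theta_\omega\psi\bigr\|^2\leq\bigl\|1_{d_+>M}\,\psi\bigr\|^2
\]
for every Laurent polynomial $\psi$. Summing over $M\geq0$, we see that the isometry $(\overline\Theta_\omega)$ does not increase the quadratic form of $d_+$. Likewise, the contraction $\Theta_0$ preserves $\{d_-\leq M\}$, and so does not increase the quadratic form of $d_-$. Since $\overline\Theta_\omega$ and $\Theta_0$ commute, we may use both facts:
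\begin{equation}
\sum_\omega\ip{\overline\Theta_\omega\Theta_0\varphi'}{(d_++d_-)\overline\Theta_\omega\Theta_0\varphi'}\leq2n\kappa .
\label{eq:dboth}
\end{equation}
Inserting \eqref{eq:Q}--\eqref{eq:dboth} in Lemma~\ref{lem:sat}, we obtain
\begin{equation}
\sum_\omega\|\Theta_\omega J\varphi'-J\Theta_\omega\varphi'\|^2\leq4\sigma n\kappa,\qquad
\|\overline\Theta_0J\Theta_0\varphi'-J\overline\Theta_0\Theta_0\varphi'\|^2\leq12\sigma n\kappa .
\label{eq:twice}
\end{equation}

\subsection{Factorisation}

\begin{prop}\label{prop:two}
Under~\eqref{eq:ass}, for all unit vectors $\varphi'\in V_{\lambda'}$ and $\varphi''\in V_{\lambda''}$,
\begin{equation}
\bigl|G(\varphi'*\varphi'')-G(\varphi')\,G(\varphi'')\bigr|\leq54\,\frac{\theta\sqrt K\,\|v\|_1}{g}\,N^{3/2}.
\end{equation}
\end{prop}

\begin{proof}
Put $\varrho=N\|v\|_1$ and $\varepsilon=9\theta N\sqrt{K\|v\|_1}/g$. By~\eqref{eq:kappa} and $n(N-n)\leq N^2/4$, we have $6\sqrt{\sigma n\kappa}\leq\varepsilon$. Recall that $F=J\varphi'$, that $X'=\overline\Theta_0\Theta_0$, and that $|\Theta_0|\leq1$. The two bounds in~\eqref{eq:twice} then give
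\begin{equation}
\|X'F-(X'\varphi')*\varphi''\|\leq\varepsilon .
\label{eq:vec}
\end{equation}
Moreover,
\[
1-\ip{F}{X'F}=\sum_{\omega\neq0}\|\Theta_\omega J\varphi'\|^2,\qquad
1-G(\varphi')=\sum_{\omega\neq0}\|J\Theta_\omega\varphi'\|^2 .
\]
Both numbers are at most $\varrho$, by (b) and $1-X'\leq\sum_jv(x_j)$. By~\eqref{eq:twice}, their square roots differ by at most $\varepsilon$. Hence
\begin{equation}
|\ip{F}{X'F}-G(\varphi')|\leq2\varepsilon\sqrt\varrho .
\label{eq:marg}
\end{equation}

The substitution in~\eqref{eq:flip} is unitary and reverses the order of the factors in a $*$-product. It exchanges the roles of the two blocks, keeps the gap, and replaces $v(x)$ by $v(-x)$. So, with $X''=\prod_{j>n}(1-v(x_j))$, we also have
\begin{equation}
\|X''F-\varphi'*(X''\varphi'')\|\leq\varepsilon,\qquad|\ip{F}{X''F}-G(\varphi'')|\leq2\varepsilon\sqrt\varrho .
\label{eq:other}
\end{equation}

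Now write
\begin{equation}
G(F)=\ip{(1-X')F}{(1-X'')F}+\ip{F}{X'F}+\ip{F}{X''F}-1 .
\label{eq:expand}
\end{equation}
In the first term, replace the two vectors by $((1-X')\varphi')*\varphi''$ and $\varphi'*((1-X'')\varphi'')$. The inner product of these is $(1-G(\varphi'))(1-G(\varphi''))$. All four vectors have norm at most $\sqrt\varrho$, so by~\eqref{eq:vec} and~\eqref{eq:other} the replacement costs at most $2\varepsilon\sqrt\varrho$. Replace the next two terms by $G(\varphi')$ and $G(\varphi'')$, using~\eqref{eq:marg} and~\eqref{eq:other}. The right-hand side of~\eqref{eq:expand} becomes $G(\varphi')G(\varphi'')$, with a total error of at most $6\varepsilon\sqrt\varrho$.
\end{proof}

\section{Block eigenstates}
\label{sec:blocks}

Now let $\{1,\dots,N\}$ be cut into consecutive intervals $I_1,\dots,I_B$ of sizes $N_1,\dots,N_B\geq1$, and let $\lambda^b=(\lambda_j)_{j\in I_b}$. We call the blocks \emph{$g$-separated} if $\lambda_i-\lambda_j\geq g$ whenever $i\in I_b$ and $j\in I_{b+1}$. The sets $A_b=\{k_j:j\in I_b\}$ then satisfy
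\begin{equation}
\min A_b-\max A_c\geq(c-b)\,g\qquad(b<c).
\label{eq:sep}
\end{equation}
We compare both $\Psi_\lambda$ and the independent blocks with the \emph{sorted state}
\begin{equation}
F_\lambda=\Psi_{\lambda^1}*\dots*\Psi_{\lambda^B}\in V_\lambda .
\end{equation}

\subsection{Factorisation of the sorted state}

Assume that $g\geq2K$ and $g\geq4\theta$, and put $c_0=54\theta\sqrt K\|v\|_1/g$. We claim that
\begin{equation}
\Bigl|G(F_\lambda)-\prod_{b=1}^BG_{\lambda^b}(v)\Bigr|\leq7c_0N^{3/2}.
\label{eq:many}
\end{equation}
We use induction on $B$; the case $B=1$ is trivial. Choose a block with at most $N/2$ indices on each side of it. Cut on both sides of this block, using Proposition~\ref{prop:two} at most twice, and apply the induction hypothesis to the two outer parts. All factors lie in $[0,1]$, so the errors add. Their sum is at most $2c_0N^{3/2}+14c_0(N/2)^{3/2}\leq7c_0N^{3/2}$. The bound is independent of $B$ because the exponent $3/2$ is larger than one.

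\subsection{Sorting the particles}

We pass from $\Psi_\lambda$ to $F_\lambda$ by sorting one particle at a time. For a set $A$ of rapidities of $\lambda$, and for $k\in A$, put
\[
\pi_A(k)=\prod_{k'\in A\setminus\{k\}}\Bigl(1+\frac\theta{k-k'}\Bigr).
\]
Every factor is nonnegative, since rapidities are at least $\theta$ apart. Partial fractions, followed by the limit $\zeta\to\infty$, give
\begin{equation}
1-\prod_{k\in A}\Bigl(1-\frac\theta{k-\zeta}\Bigr)=\theta\sum_{k\in A}\frac{\pi_A(k)}{k-\zeta},\qquad\sum_{k\in A}\pi_A(k)=|A|.
\label{eq:pf}
\end{equation}
Let $S_r$ be the orthogonal projection onto the functions that are symmetric in $z_r,\dots,z_N$. The next formula is an identity of Perelomov--Popov type; compare~\cite{NS}. We include its short proof.

\begin{lem}\label{lem:sym}
For every function $h$ on the set of rapidities we have, on $V_\lambda$,
\begin{equation}
S_r\,h(\xi_r)\,S_r=\frac1{N-r+1}\sum_{j=r}^Nh(\xi_j)\prod_{l\geq r,\ l\neq j}\Bigl(1+\frac\theta{\xi_j-\xi_l}\Bigr)S_r .
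\end{equation}
\end{lem}

\begin{proof}
For $\zeta\notin\R$ let $R_j=(\xi_j-\zeta)^{-1}$ and $H_i=\prod_{r\leq l<i}(1-\theta R_l)$. By~\eqref{eq:hecke}, $H_i$ commutes with $s_i$, and $s_iR_{i+1}-R_is_i=\theta R_iR_{i+1}$. For $r\leq i<N$, multiply this relation by $S_rH_i$ on the left and by $S_r$ on the right. The result is $S_rH_{i+1}R_{i+1}S_r=S_rH_iR_iS_r$. Since $\theta H_iR_i=H_i-H_{i+1}$, summing over $i$ gives
\[
(N-r+1)\,\theta\,S_rR_rS_r=S_r(1-H_{N+1})S_r=(1-H_{N+1})S_r,
\]
where the last step uses (a). By~\eqref{eq:pf}, this is the claim for $h(k)=(k-\zeta)^{-1}$. These functions span all functions on a finite set.
\end{proof}

\begin{prop}\label{prop:sort}
Let the blocks be $g$-separated, with $g\geq\theta N$. Let $O$ be a real symmetric trigonometric polynomial in $x_1,\dots,x_N$, with $|\partial O/\partial x_j|\leq\ell$ for all $j$. Then
\begin{equation}
\bigl|\ip{\Psi_\lambda}{O\Psi_\lambda}-\ip{F_\lambda}{OF_\lambda}\bigr|\leq13\,\frac{N\ell}g .
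\end{equation}
\end{prop}

\begin{proof}
We work in $V_\lambda$, and write $\widehat O$ for the compression of $O$ to this space. It commutes with all permutations. Since $O$ is symmetric, \eqref{eq:xi} gives $[\xi_r,O]=-i\,\partial O/\partial x_r$, and hence
\begin{equation}
\|[\xi_r,\widehat O]\|\leq\ell .
\label{eq:comm}
\end{equation}

\emph{Step 1: a chain of states.} Define a function on the rapidities by
\[
\chi_b(k)=\prod_{k'\in A_{b+1}\cup\dots\cup A_B}\Bigl(1+\frac\theta{k-k'}\Bigr)^{-1/2}\quad\text{if }k\in A_b,\qquad\chi_b(k)=0\quad\text{otherwise}.
\]
Then $0\leq\chi_b\leq1$. For $r\in I_b$ put $b(r)=b$, $n_r=\#\{j\in I_b:j\geq r\}$ and $p_r=n_r/(N-r+1)$. Set
\[
\psi_0=\Psi_\lambda,\qquad\psi_r=p_r^{-1/2}\chi_{b(r)}(\xi_r)\,\psi_{r-1}\qquad(r=1,\dots,N).
\]
By~\eqref{eq:hecke}, $\psi_{r-1}$ is symmetric in $z_r,\dots,z_N$. Fix $r$, and write $b=b(r)$ and $\chi=\chi_b(\xi_r)$. On each $e_\eta$ that occurs in $\psi_{r-1}$, the values of $\xi_r,\dots,\xi_N$ consist of a subset $A\subset A_b$ of size $n_r$, together with all of $A_{b+1},\dots,A_B$. Apply Lemma~\ref{lem:sym} with $h=\chi_b^2$. The factors coming from the lower blocks cancel, and $\sum_{k\in A}\pi_A(k)=n_r$ is left. Thus
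\begin{equation}
S_r\chi^2\psi_{r-1}=p_r\psi_{r-1}.
\label{eq:key}
\end{equation}
In particular, all the $\psi_r$ are unit vectors.

Let $P_c$ be the spectral projection of $\xi_r$ on $A_c$, and apply Lemma~\ref{lem:sym} to the indicator function of $A_c$. The factors coming from other blocks have a product of at most $(1+\theta/g)^N\leq e$. So~\eqref{eq:pf} gives
\begin{equation}
\|P_b\psi_{r-1}\|^2\leq e\,p_r,\qquad\|P_c\psi_{r-1}\|^2\leq e\,p_r\,\frac{N_c}{n_r}\quad(c>b),
\label{eq:weights}
\end{equation}
while $P_c\psi_{r-1}=0$ for $c<b$.

\emph{Step 2: the end of the chain.} Let $\Pi$ be the projection onto $V_{\lambda^1}*\dots*V_{\lambda^B}$. The operator $\prod_r\chi_{b(r)}(\xi_r)$ equals $\Pi$ times the constant $\prod_j\chi_{b(j)}(k_j)$. So $\psi_N$ is a multiple of $\Pi\Psi_\lambda$. If $i$ and $i+1$ lie in the same block, then $s_i$ commutes with $\Pi$, and acts on its range through the corresponding factor. By (b), $\psi_N$ equals $F_\lambda$ up to a phase.

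\emph{Step 3: one link of the chain.} The vector $\widehat O\psi_{r-1}$ is symmetric in $z_r,\dots,z_N$. Hence~\eqref{eq:key} implies $\ip{\chi^2\psi_{r-1}}{\widehat O\psi_{r-1}}=p_r\ip{\psi_{r-1}}{\widehat O\psi_{r-1}}$, and so
\begin{equation}
D_r:=\ip{\psi_r}{\widehat O\psi_r}-\ip{\psi_{r-1}}{\widehat O\psi_{r-1}}=p_r^{-1/2}\,\ip{\psi_r}{P_b[\widehat O,\chi]\psi_{r-1}}.
\label{eq:link}
\end{equation}
We split the commutator as
\[
P_b[\widehat O,\chi]=[P_b\widehat OP_b,\chi]\,P_b-\chi\,P_b\widehat O(1-P_b).
\]

On the range of $P_b$ we have $\chi=e^{-Y}$, where
\[
Y=\frac12\sum_{k'\in A_{b+1}\cup\dots\cup A_B}\int_0^\theta(\xi_r-k'+y)^{-1}\,\de y\geq0 .
\]
Each resolvent has norm at most $1/g$ on this range. By~\eqref{eq:comm}, its commutator with $P_b\widehat OP_b$ has norm at most $\ell/g^2$. Duhamel's formula then gives
\[
\|[P_b\widehat OP_b,\chi]\|\leq\|[P_b\widehat OP_b,Y]\|\leq\frac{\theta N\ell}{2g^2}\leq\frac\ell{2g}.
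\]

For the second term, let $P^{(j)}$ be the sum of the $P_c$ with $2^j\leq c-b<2^{j+1}$, and let $M_{b,j}$ be the sum of the corresponding $N_c$. The standard solution of the Sylvester equation~\cite[Section VII.2]{Bh} is
\[
P_b\widehat OP^{(j)}=\int_0^\infty e^{-y\xi_r}P_b[\xi_r,\widehat O]P^{(j)}e^{y\xi_r}\,\de y .
\]
By~\eqref{eq:sep} and~\eqref{eq:comm}, this has norm at most $\ell/(2^jg)$. Inserting both estimates and~\eqref{eq:weights} in~\eqref{eq:link}, we find
\[
|D_r|\leq\frac{\sqrt e\,\ell}g\Bigl(\frac12+\sum_{j\geq0}2^{-j}\sqrt{\frac{M_{b,j}}{n_r}}\Bigr).
\]

\emph{Step 4: summation.} We have $\sum_{r\in I_b}n_r^{-1/2}\leq2\sqrt{N_b}$ and $\sum_bM_{b,j}\leq2^jN$. By the Cauchy--Schwarz inequality, $\sum_b\sqrt{N_bM_{b,j}}\leq2^{j/2}N$. Therefore
\[
\sum_{r=1}^N|D_r|\leq\frac{\sqrt e\,N\ell}g\Bigl(\frac12+2\sum_{j\geq0}2^{-j/2}\Bigr)\leq13\,\frac{N\ell}g .\qedhere
\]
\end{proof}

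\paragraph{Proof of~\eqref{eq:main}.} Both $G_\lambda(v)$ and $\prod_bG_{\lambda^b}(v)$ lie between $1-N\|v\|_1$ and $1$. So we may assume that $g\geq2(1+\beta)(K+N)$, and then all the conditions on $g$ used above hold. Apply Proposition~\ref{prop:sort} to
\[
O(x_1,\dots,x_N)=\frac1{2\pi}\int_0^{2\pi}\prod_{j=1}^N\bigl(1-v(x_j+y)\bigr)\,\de y .
\]
By rotation invariance, $\ip{\varphi}{O\varphi}=G(\varphi)$ for every unit vector $\varphi\in V_\lambda$. By Bernstein's inequality in $L^1$, we have $|\partial O/\partial x_j|\leq\|v'\|_1\leq K\|v\|_1$. Together with~\eqref{eq:many}, this gives
\[
\Bigl|G_\lambda(v)-\prod_bG_{\lambda^b}(v)\Bigr|\leq\frac{N\|v\|_1}g\Bigl(13K+378\,\theta\sqrt{KN}\Bigr).
\]
Since $\theta\sqrt{KN}\leq\beta(K+N)/4$, the inequality~\eqref{eq:main} follows.\qed

\subsection{Scaling limits}
\label{sec:scaling}

Let $\lambda$ and its blocks depend on $N$. Suppose that the blocks are $g_N$-separated, with $g_N/N\to\infty$. Take the angles in $[-\pi,\pi)$, and let $\Xi_N$ be the process of the points $Nx_j/2\pi$ in the state $\Psi_\lambda$. Let $\Xi_N^*$ be the superposition of the positions in the states $\Psi_{\lambda^1},\dots,\Psi_{\lambda^B}$, rescaled by the same factor $N/2\pi$.

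Both processes have intensity one on $[-N/2,N/2)$, so both sequences are tight in the vague topology. We test them against products $\prod_j(1-u(y_j))$ over their points $y_j$, where $u$ is continuous, has compact support, and satisfies $0\leq u\leq1/2$. These products are bounded continuous functions of the configuration. Their expectations determine the Laplace functional at small test functions, hence at all test functions by analytic continuation, and hence the law~\cite[Chapters 2 and 4]{Ka}.

\paragraph{General blocks.} Fix such a function $u$, supported in $[-R/2,R/2]$. For $N>R$ let $u_N(x)=u(Nx/2\pi)$, regarded as a function on the circle. For an integer $L\geq1$, let $v$ be the Fej\'er mean of $u_N$ of degree $K=LN$. Then $0\leq v\leq1/2$ and $N\|v\|_1=\int u$. For $s>0$, the Fej\'er kernel has mass at most $C/(Ls)$ outside $[-2\pi s/N,2\pi s/N]$, where $C$ is an absolute constant. So
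\[
N\|v-u_N\|_1\leq\sup_{|s'|\leq s}\int|u(y+s')-u(y)|\,\de y+\frac{2C}{Ls}\int u .
\]
With $s=L^{-1/2}$, this tends to zero as $L\to\infty$, uniformly in $N$. Replacing $u_N$ by $v$ changes the generating functional of either process by at most $N\|v-u_N\|_1$. We apply~\eqref{eq:main}, let $N\to\infty$, and then let $L\to\infty$. This proves that
\begin{equation}
G_\lambda(u_N)-\prod_bG_{\lambda^b}(u_N)\longrightarrow0 .
\label{eq:same}
\end{equation}
Thus $\Xi_N$ converges along a subsequence if and only if $\Xi_N^*$ does, and the limits agree.

\paragraph{Filled Fermi seas.} Suppose now that every $\lambda^b$ is constant. Then $\Xi_N^*$ is a rescaled superposition of circular $\beta$-ensembles. We use the theorem of Killip and Stoiciu~\cite{KS} (see also~\cite{VV,Na}): the circular $\beta$-ensemble with $n$ points, rescaled by $n/2\pi$, converges in distribution to $\Sine_\beta$, a simple stationary process of intensity one. For $r>0$, let $\Sine_\beta(r)$ be its dilation of intensity $r$, and let $\Sine_\beta(0)$ be empty. A block with $N_b/N\to r$ contributes $\Sine_\beta(r)$.

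There may also be many small blocks, and we need an estimate that is uniform over them. In the ensemble with $n$ points, let $Z$ be the number of points in a fixed arc of length $2\pi s/n$, where $0<s\leq n$. Then $\E Z=s$. By rotation invariance,
\[
q_n(s):=\mathbb P(Z\geq1)=\frac1{2\pi}\,\E\sum_{j=1}^n\min\bigl(\ell_j,\,2\pi s/n\bigr),
\]
where $\ell_1,\dots,\ell_n$ are the spacings. Hence $q_n(s)/s$ is nonincreasing in $s$, and for fixed $n$ it tends to one as $s\to0$.

This convergence is uniform in $n$. Indeed, fix $\epsilon>0$. By Korolyuk's theorem~\cite[Section 3.3]{DV}, there is $s_0>0$ such that $\Sine_\beta$ has a point in $(0,s_0)$ with probability greater than $(1-\epsilon)s_0$. So $q_n(s_0)>(1-\epsilon)s_0$ for all but finitely many $n$. For these $n$, monotonicity gives $q_n(s)>(1-\epsilon)s$ for all $s\leq s_0$.

Now take $s=Rn/N$, and let the arc contain the support of $u_N$. Since $u\leq1/2$,
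\[
0\leq\prod_{j=1}^n\bigl(1-u_N(x_j)\bigr)-1+\sum_{j=1}^nu_N(x_j)\leq(Z-1)_+ .
\]
The expectation of the right-hand side is $s-q_n(s)$. Consequently
\begin{equation}
G_{\lambda^b}(u_N)=\exp\Bigl(-\frac{N_b}N\Bigl(\int u+o(1)\Bigr)\Bigr),\qquad\text{uniformly as }N_b/N\to0 .
\label{eq:small}
\end{equation}

Rank the block sizes as $N_{(1)}\geq N_{(2)}\geq\dots$, with $N_{(i)}=0$ for $i>B$, and suppose that $N_{(i)}/N\to r_i$ for each $i$. The $M$ largest blocks converge to independent processes $\Sine_\beta(r_1),\dots,\Sine_\beta(r_M)$. Every other block has $N_b/N\leq1/M$, so~\eqref{eq:small} applies to it. We let $N\to\infty$ and then $M\to\infty$, and obtain
\begin{equation}
\prod_bG_{\lambda^b}(u_N)\longrightarrow\exp\Bigl(-\Bigl(1-\sum_ir_i\Bigr)\int u\Bigr)\prod_{i\geq1}\E\prod_{y\in\Sine_\beta(r_i)}\bigl(1-u(y)\bigr).
\label{eq:limit}
\end{equation}
The first factor is the generating functional of a Poisson process.

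\section{Summary and remarks}
\label{sec:sum}

Equations \eqref{eq:main}, \eqref{eq:same} and~\eqref{eq:limit} together prove the following.

\begin{thm}
Let $\beta>0$. Let $\lambda$ label an eigenstate of the Calogero--Sutherland gas of $N$ particles on the ring, and suppose that $\lambda$ is cut into $g$-separated blocks $\lambda^1,\dots,\lambda^B$, with $g>0$.
\begin{itemize}
\item[(i)] For every trigonometric polynomial $0\leq v\leq1/2$ of degree at most $K$,
\[
\Bigl|G_\lambda(v)-\prod_{b=1}^BG_{\lambda^b}(v)\Bigr|\leq100\,(1+\beta)\,N\|v\|_1\,\frac{K+N}g .
\]
\item[(ii)] Keep $\beta$ fixed and let $N\to\infty$. Let $\lambda$, its blocks and $g$ depend on $N$ in any way such that $g/N\to\infty$. Then the rescaled positions $\Xi_N$ and the superposition $\Xi_N^*$ of the blocks form tight sequences. They converge in distribution along the same subsequences, and to the same limits.
\item[(iii)] Suppose in addition that every block is a filled Fermi sea, and that the ranked fractions $N_{(i)}/N$ converge to $r_1\geq r_2\geq\dots\geq0$. Then $\Xi_N$ converges in distribution to the union of independent processes $\Sine_\beta(r_1),\Sine_\beta(r_2),\dots$ and an independent Poisson process of intensity $1-\sum_ir_i$.
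\end{itemize}
Convergence in distribution refers to the vague topology on point configurations.
\end{thm}

\subsection{Equal seas and \texorpdfstring{$\alpha$}{alpha}-determinantal processes}

Take $m$ seas of equal size in (iii). The limit is the superposition of $m$ copies of $\Sine_\beta(1/m)$. For $\beta=2$ it is the $\alpha$-determinantal process with $\alpha=-1/m$ and kernel $\sin(\pi\alpha(x-y))/(\pi\alpha(x-y))$ that was obtained in~\cite{CMO}. For $\beta=1$ and $\beta=4$ the process $\Sine_\beta$ is Pfaffian, so the generating functional of the limit is the $m$-th power of a Fredholm Pfaffian. These limits are continuum versions of Matsumoto's $\alpha$-Pfaffian processes~\cite{Ma}, again with $\alpha=-1/m$. At the other extreme, if all the seas in (iii) have size $o(N)$, the limit is Poisson for every $\beta$.

\subsection{The size of the gaps}

For $\beta\geq2$, the condition $g/N\to\infty$ cannot be replaced by $g\geq aN$, for any constant $a$. To see this, consider two equal seas with $\lambda_1-\lambda_N=O(N)$. Adding a constant to $\lambda$ does not change the law of the positions, so we may assume that the energy is $O(N^3)$.

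If $\beta>2$, both terms of~\eqref{eq:H} are nonnegative, and hence $\E\sum_{i<j}\sin^{-2}\frac{x_i-x_j}2=O(N^3)$. So the mean number of pairs of points of $\Xi_N$ that lie in a unit interval, at distance less than $s$ from each other, is $O(s^2)$ uniformly in $N$. For $\beta=2$ the same bound follows from the two-point function $1-|N^{-1}\sum_je^{2\pi ik_jy/N}|^2$ at distance $y$. By Fatou's lemma the bound passes to every limit of $\Xi_N$. In the superposition of two copies of $\Sine_\beta(1/2)$, however, this mean number is at least a constant times $s$.

\subsection{Other states and other models}

The bound in (i) does not depend on the quantum numbers inside the blocks. It therefore holds unchanged for mixtures of eigenstates in which the block sizes are fixed, and the $\lambda^b$ are drawn independently and are almost surely $g$-separated.

Three questions are not settled here. First, we have not shown that $\Xi_N$ has a limit when $g/N$ stays finite and $\beta\neq2$. The uniform bound (i) makes this intermediate limit unnecessary for our purpose, but it would be a $\beta$-analogue of the Fermi shell processes of~\cite{TSZ,CMO}. Second, our method needs true gaps, so it does not cover states whose rapidities spread out evenly with no gaps much larger than $N$. Third, we have treated only the ring. The inverse-square gas in a harmonic trap, which at $\beta=2$ is the model of~\cite{CMO}, needs a further idea, because there the position operators both raise and lower the quantum numbers.

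\end{document}
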